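\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\var}{Var}

\begin{document}
\title{Adaptive Actions Improve Least Squares in Linear Bandit Problems Unless the Noise Is Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately least squares can estimate the parameter of a $d$-dimensional linear bandit from $t$ adaptively chosen actions of unit norm. Geng and Lai showed that the best mean square error is asymptotically between $\sigma^2/t$ and $d^2\sigma^2/t$, where $\sigma^2$ is the noise variance. We show that the position of the minimax error in this range is governed by the Fisher information $\FI$ of the noise. For $d\ge2$, the upper end is optimal if and only if the noise is Gaussian. The lower end is attained, in every dimension, if and only if $\FI=\infty$. For every other noise law with a finite fourth moment, the optimal coefficient of $1/t$ is
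\[
\frac{d^2}{\FI}+3\left(\frac{\sigma^2-1/\FI}{4\FI^2}\right)^{1/3}d^{4/3}-\frac{2d}{\FI}+O(d^{2/3}).
\]
Thus, in high dimension, the choice of actions alone makes least squares as efficient as the best estimator. The upper bounds come from a policy that does not know the noise law. The matching lower bound holds for all adaptive policies.
\end{abstract}

\section{Introduction} \label{sec:intro}
In a multi-armed bandit problem, a decision maker repeatedly picks an action and observes a noisy reward whose mean depends on unknown parameters. One may judge the decisions by the reward they collect, which leads to regret minimization, or by what they reveal about the parameters, which leads to pure exploration. In the stochastic linear bandit, the actions are vectors and the mean reward of $x$ is $\ip{x}{\theta^*}$. Regret minimization in this model is treated in \cite{Dani,Abbasi}, and the identification of a good action in \cite{Soare,Maiti}.

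On the unit ball the best action is the direction of $\theta^*$, so Geng and Lai \cite{GL} posed best action identification as an estimation problem. They fix the estimator to be regularized least squares and ask how the actions should be selected. They give a policy whose mean square error (MSE) is asymptotically $d^2\sigma^2/t$, and a lower bound of $\sigma^2/t$ for all policies with unit-norm actions. These bounds differ by a factor of $d^2$.

There are good reasons to expect the upper bound to be the right one. It is the error of the A-optimal fixed design \cite{Puk}, which depends neither on $\theta^*$ nor on the noise law, so there seems to be nothing to adapt to. If the design matrix is asymptotically deterministic, least squares has the same limit law as under a fixed design \cite{LaiWei}. Otherwise, feedback is known to be able to destroy consistency or asymptotic normality \cite{LaiWei,Khamaru}. The van Trees inequality \cite{GillLevit} gives the asymptotic lower bound $d^2/(\FI t)$ for every policy and estimator, which settles the Gaussian case. The closest positive results that we know are those of Lane \cite{Lane1,Lane2}, who selects design points using observed information and ancillary statistics. They concern the maximum likelihood estimator, and the gain over the optimal fixed design is of higher order in the sample size.

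In this paper, we show that adaptivity lowers the \emph{leading} term of the least squares error for every non-Gaussian noise law, and we determine by how much. Our policy samples the coordinate axes, computes one direction from the residuals, and spends the remaining rounds on that direction. For uniform or discrete noise, it removes the whole factor $d^2$. For $\FI<\infty$, it reaches $d^2/(\FI t)$ to first order in $d$. We then prove a lower bound, specific to least squares and stronger than the van Trees bound, that matches this policy in the terms of order $d^2$, $d^{4/3}$ and $d$. The results are relevant whenever the estimator is fixed in advance and only the experiment can be chosen.

Several ingredients are classical. Residuals carry information about the error of a sample mean unless the noise is Gaussian \cite{KLR}. Our direction is that of a one-step M-estimation correction \cite{Bickel75}. Learning the score from data is the idea of adaptive estimation \cite{Stone,Bickel82}, and we do so by score matching \cite{Hyv}. The lower bound starts from the integration by parts behind the van Trees inequality. What is new, to our knowledge, is the use of the correction as an \emph{action}, and the proof that this is optimal up to $O(d^{2/3})$.

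Section \ref{sec:model} sets up the problem. Section \ref{sec:alg} explains why existing policies stop at $d^2\sigma^2/t$, and then presents our policy and bounds. Section \ref{sec:num} evaluates the bounds in examples, and Section \ref{sec:con} concludes. The proofs are in the appendices.

{\bf Notations}: $\|\cdot\|$ is the Euclidean or operator norm, $e_1,\dots,e_d$ is the standard basis, and $I$ is the identity matrix. For $u\neq0$, $P_u^\perp$ is the orthogonal projection onto $u^\perp$. $\Psi$ is the set of $C^2$ functions $\psi:\mathbb{R}\to\mathbb{R}$ for which $\|\psi\|_*:=\max\{\sup|\psi|,\sup|\psi'|,\sup|\psi''|\}$ is finite.

\section{Problem Formulation} \label{sec:model}
Let $d\ge2$. In round $i=1,\dots,t$, the decision maker selects $x_i\in D$ and observes
\[
y_i=\ip{x_i}{\theta^*}+\eta_i,
\]
where $\|\theta^*\|\le S$ for a fixed $S>0$. The noises are i.i.d.\ copies of a variable $\eta$ with law $F$, mean zero, variance $\sigma^2>0$ and finite fourth moment. This covers all nondegenerate centered sub-Gaussian laws. A policy selects $x_i$ from the past observations and an independent random seed, and it may depend on the horizon $t$. The decision set $D$ is the unit sphere or the unit ball. We treat both because \cite{GL} states its model on the ball, while the proof of its lower bound takes $\|x_i\|=1$.

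As in \cite{GL}, the estimator is
\begin{equation}
\hat\theta_t=(W_0+H_t)^{-1}\sum_{i=1}^t x_iy_i,\qquad H_t=\sum_{i=1}^t x_ix_i^T, \label{eq:est}
\end{equation}
with $W_0$ a fixed positive definite matrix. Writing $m_t=\sum_{i\le t}x_i\eta_i$, we have
\begin{equation}
\hat\theta_t-\theta^*=(W_0+H_t)^{-1}(m_t-W_0\theta^*). \label{eq:err}
\end{equation}
The performance metric is the normalized minimax MSE
\[
C_t=t\,\inf_{\text{policies}}\ \sup_{\|\theta^*\|\le S}\E\|\hat\theta_t-\theta^*\|^2 ,
\]
in which the policy may depend on $F$. The supremum excludes policies that do well only by guessing the direction of $\theta^*$. Throughout, $C$ denotes an arbitrary limit point of $C_t$ as $t\to\infty$. A bound on $C$ therefore applies to both $\liminf C_t$ and $\limsup C_t$.

If $F$ has an absolutely continuous density $f$, let $s=-f'/f$ (zero where undefined) and $\FI=\E s(\eta)^2$. Otherwise let $\FI=\infty$. When $\FI<\infty$, integration by parts gives $\E s(\eta)=0$, $\E\eta s(\eta)=1$, and $\E\psi'(\eta)=\E\psi(\eta)s(\eta)$ for $\psi\in\Psi$. We split the variance into the two parts
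\[
a=1/\FI,\qquad b=\sigma^2-1/\FI .
\]
When $\FI<\infty$ we have $b=\E(\eta-as(\eta))^2$. Hence $b\ge0$, with equality if and only if $F$ is Gaussian.

We also use a variational formula. By \cite[Theorem 4.2]{Huber}, for every $F$, $\FI$ is the supremum of $(\E\psi'(\eta))^2/\E\psi(\eta)^2$ over compactly supported $C^1$ functions with $\E\psi(\eta)^2>0$. Put $J(\psi)=\E[2\psi'(\eta)-\psi(\eta)^2]$. Then
\begin{equation}
\sup_{\psi\in\Psi}J(\psi)=\FI,\qquad\text{and}\qquad J(\psi)=\FI-\E(\psi(\eta)-s(\eta))^2\ \text{ if }\FI<\infty. \label{eq:var}
\end{equation}
The second identity follows by expanding the square, and it gives ``$\le$'' in the first. Scaling and smoothing the functions in Huber's formula gives ``$\ge$''.

\section{Algorithms and Performances} \label{sec:alg}

\subsection{Challenges of Existing Algorithms}
The policy of \cite{GL} plays an orthonormal basis in each batch of $d$ rounds, and rotates the basis to follow the current estimate. The known bounds are as follows.

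\begin{thm} \label{thm:GL}
\emph{(MSE bounds in Theorems 3 and 4 of \cite{GL})} The policy of \cite{GL} has MSE at most $(1+o(1))d^2\sigma^2/t$. Every policy with unit-norm actions has MSE at least $(1-o(1))\sigma^2/t$.
\end{thm}

Both statements come from one identity. For unit-norm actions, orthogonality of martingale increments gives
\begin{equation}
\E\|m_t\|^2=t\sigma^2 \label{eq:energy}
\end{equation}
under every policy. The error is essentially $H_t^{-1}m_t$, and $\tr H_t=t$. Orthonormal batches force $H_t=(t/d)I$, so their MSE is asymptotically $d^2\sigma^2/t$ however the bases are chosen. Fixed designs cannot do better in the minimax sense. Their MSE depends on $F$ only through $\sigma^2$, so the Gaussian lower bound applies to them.

Although a policy cannot change \eqref{eq:energy}, it can try to make $m_t$ point along an eigenvector of $H_t$ with a large eigenvalue. For this it must learn the direction of $m_t$ without knowing $\theta^*$. Suppose that $\FI<\infty$, and write
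\[
m_t=\sum_i x_i\,as(\eta_i)+\sum_i x_i(\eta_i-as(\eta_i)).
\]
The first sum has mean square $ta$ and is confounded with a shift of $\theta^*$. The second has mean square $tb$ and can be estimated from the residuals. Playing its direction $u$ raises the eigenvalue of $H_t$ along $u$. The new noise that enters $m_t$ is also parallel to $u$, so the alignment is preserved.

\subsection{Proposed Algorithm and Performance Analysis}
Algorithm \ref{alg:main} implements this idea. Up to rounding, it gives $H_t/t$ one eigenvalue $\lambda$ and $d-1$ eigenvalues $\mu$.

\begin{algorithm}[h]
\KwData{horizon $t$, function $\psi\in\Psi$, number $\lambda\in[1/d,1)$}
\KwResult{the estimate \eqref{eq:est}}
set $\mu=(1-\lambda)/(d-1)$ and $n=2\lfloor\mu t/2\rfloor$\;
first stage: play each of $\pm e_1,\dots,\pm e_d$ exactly $n/2$ times\;
compute $\bar\theta=n^{-1}\sum_{i\le dn}x_iy_i$ and $g=\sum_{i\le dn}x_i\,\psi(y_i-\ip{x_i}{\bar\theta})$\;
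set $u=g/\|g\|$, or $u=e_1$ if $g=0$\;
second stage: play $u$ in the remaining $t-dn$ rounds\;
\caption{Sampling along the residual direction} \label{alg:main}
\end{algorithm}

Its performance is described by
\begin{equation}
h(\lambda)=\frac1\lambda+\frac{(d-1)^2}{1-\lambda},\qquad \Phi(\lambda)=a\,h(\lambda)+\frac{b}{\lambda^2},\qquad U=\inf_{1/d\le\lambda<1}\Phi(\lambda). \label{eq:Phi}
\end{equation}
The function $h$ is convex, with minimum $h(1/d)=d^2$.

The inputs $\psi$ and $\lambda$ can be learned. For $\epsilon\in(0,1/2)$, the \emph{self-tuned policy} proceeds as follows.
\begin{enumerate}
\item Play $e_1$ for $k=\lceil\sqrt t\rceil$ pilot rounds. Let $\hat F$ be the empirical law of these rewards minus their average. Let $\hat\sigma^2$ be its variance, and let $\hat J$ be $J$ computed under $\hat F$.
\item Choose $\psi$ to maximize $\hat J$, to within $1/t$, over a fixed countable subset of $\{\|\psi\|_*\le\log t\}$ that is dense for locally uniform $C^1$ convergence.
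\item Put $\hat a=\min\{\hat\sigma^2,1/\max(\hat J(\psi),0)\}$ and $\hat b=\hat\sigma^2-\hat a$. Choose $\lambda\in[1/d,1-\epsilon]$ to minimize $\hat ah(\lambda)+\hat b/\lambda^2$.
\item Run Algorithm \ref{alg:main} with horizon $t-k$. The estimator \eqref{eq:est} uses all $t$ rounds.
\end{enumerate}

\begin{thm} \label{thm:upper}
(Upper Bounds on MSE)
\begin{enumerate}
\item[(i)] For every $F$, the self-tuned policy satisfies
\[
\limsup_{t\to\infty}\ t\sup_{\|\theta^*\|\le S}\E\|\hat\theta_t-\theta^*\|^2\le\min_{1/d\le\lambda\le1-\epsilon}\Phi(\lambda).
\]
In particular, $C\le U$ on both decision sets.
\item[(ii)] Run Algorithm \ref{alg:main} with $n\ge2$ and a fixed $\psi$ such that $\E\psi'(\eta)>0$. Put $\alpha=\var\psi(\eta)/(\E\psi'(\eta))^2$. Then ordinary least squares ($W_0=0$) is unbiased, and its MSE is at most
\[
\frac{\sigma^2}{\lambda^2t}+\frac dn\left(\sqrt\alpha+\frac{c}{\sqrt n}\right)^2,
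\]
where $c$ depends only on $F$ and $\psi$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:upper}.
\end{IEEEproof}

Part (ii) shows that the gain is not due to shrinkage, and that it appears as soon as $t/d$ is large. With $\lambda=d^{-1/2}$, the bound is $(\alpha+o(1))d^2/t$ whenever $d\to\infty$ and $t/d\to\infty$. By \eqref{eq:var}, $\alpha$ can be taken arbitrarily close to $1/\FI$.

A general policy may adapt in every round and may give $H_t$ a random spectrum. The next theorem limits what it can gain from this.

\begin{thm} \label{thm:lower}
(Lower Bounds on MSE) For every $F$ and $d\ge2$, on both decision sets, $C\ge ad^2$ and
\begin{equation}
\sqrt{C-ad^2}\ \ge\ \sqrt{U-ad^2}-27\sqrt b. \label{eq:lower}
\end{equation}
On the sphere, moreover, $C\ge ad^2+b$.
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:lower}.
\end{IEEEproof}

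We can now say how far Theorem \ref{thm:GL} can be improved.

\begin{thm} \label{thm:main}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] On both decision sets, $C=d^2\sigma^2$ if $F$ is Gaussian, and $C\le U<d^2\sigma^2$ otherwise.
\item[(ii)] On the sphere, $ad^2+b\le C\le2.62\,(ad^2+b)$. Furthermore, $C=\sigma^2$ if and only if $\FI=\infty$.
\item[(iii)] If $F$ is not Gaussian and $\FI<\infty$, then on both decision sets
\[
C=ad^2+3\left(\frac{a^2b}{4}\right)^{1/3}d^{4/3}-2ad+O(d^{2/3})\qquad(d\to\infty),
\]
with an implied constant that depends only on $a$ and $b$.
\item[(iv)] On the ball, $C=0$ if and only if $\FI=\infty$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is given in Appendix \ref{app:main}.
\end{IEEEproof}

No estimator can have a coefficient below the van Trees value $ad^2$. Under the best fixed design, least squares exceeds this value by $bd^2$. By part (iii), the excess under the best adaptive design has order exactly $d^{4/3}$. Part (iv) shows that the unit-norm assumption in Theorem \ref{thm:GL} cannot be dropped. On the ball, least squares can have MSE $o(1/t)$ uniformly in $\theta^*$.

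\section{Numerical Example} \label{sec:num}
Table \ref{tab:num} evaluates our formulas on the sphere with $\sigma^2=1$; the entries are not simulation results. For Laplace noise $a=b=1/2$, and for uniform noise $a=0$. The policy of \cite{GL} has coefficient $d^2$ under all three laws. In dimension $5$, which is the one simulated in \cite{GL}, the coefficient falls from $25$ to at most $17.7$ for Laplace noise and to $1$ for uniform noise.

\begin{table}[h]
\centering
\caption{The coefficient $C$ on the sphere. Upper bounds are rounded up.} \label{tab:num}
\begin{tabular}{l|cccc}
 & $d=2$ & $d=5$ & $d=20$ & $d=100$\\ \hline
Gaussian, exact & 4 & 25 & 400 & 10000\\
Laplace, upper bound $\Phi(\lambda)$ & 3.38 & 17.7 & 238 & 5360\\
\quad value of $\lambda$ used & 2/3 & 0.38 & 0.16 & 0.057\\
Laplace, lower bound $ad^2+b$ & 2.5 & 13 & 200.5 & 5000.5\\
Uniform, exact & 1 & 1 & 1 & 1
\end{tabular}
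\end{table}

\section{Conclusion} \label{sec:con}
We have identified the noise laws for which each MSE bound of \cite{GL} is sharp. For all other laws, we have found the optimal coefficient up to $O(d^{2/3})$, and on the sphere up to a factor $2.62$ in every dimension. A single direction computed from the residuals suffices for these guarantees.

We have not determined the exact coefficient for fixed $d$ when $0<a<\sigma^2$. Our policies also use the horizon. It remains to find the best coefficient for policies that do not, and to obtain the corresponding results under a fixed confidence constraint.

\appendices

\section{Proof of Theorem \ref{thm:upper}} \label{app:upper}

\subsection{Three basic estimates}
Consider Algorithm \ref{alg:main} with $\E\psi'(\eta)>0$. The first-stage actions sum to zero. Hence $u$ does not change if we replace $\psi$ by
\[
\varphi=\frac{\psi-\E\psi(\eta)}{\E\psi'(\eta)},\qquad\text{for which}\quad \E\varphi(\eta)=0,\quad\E\varphi'(\eta)=1,\quad\E\varphi(\eta)^2=\alpha.
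\]
From now on $g$ is computed with $\varphi$. Let $m'=\sum_{i\le dn}x_i\eta_i$ and $z=\sum_{i\le dn}x_i\varphi(\eta_i)$. Our first estimate is
\begin{equation}
g=z-m'+\rho,\qquad \E\|\rho\|^2\le c_F^2\,d\,\|\varphi\|_*^2, \label{eq:taylor}
\end{equation}
where $c_F$ depends only on $F$. To prove it, fix $j$ and consider the $n$ rounds with $x_i=\varsigma_ie_j$, $\varsigma_i=\pm1$. Their residuals are $\eta_i-\varsigma_i\delta$, where $\delta=m'_j/n$. With $L=\|\varphi\|_*\ge1$, Taylor's formula gives
\[
|\rho_j|\le|\delta|\,\Big|\sum_i(\varphi'(\eta_i)-1)\Big|+\frac{nL\delta^2}{2}.
\]
A sum of $n$ independent centered variables with fourth moments at most $\beta$ has fourth moment at most $3n^2\beta$. Thus $\E\delta^4\le3\E\eta^4/n^2$, and the sum in the display has fourth moment at most $3n^2(2L)^4$. The Cauchy--Schwarz inequality now gives \eqref{eq:taylor}.

Second, $H_t$ has the eigenvalue $\ell=t-(d-1)n\ge\lambda t$ along $u$, and the eigenvalue $n$ on $u^\perp$. Also $P_u^\perp m_t=P_u^\perp m'$. By \eqref{eq:energy},
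\begin{equation}
\E\|H_t^{-1}m_t\|^2=\frac{t\sigma^2}{\ell^2}+\Big(\frac1{n^2}-\frac1{\ell^2}\Big)\E\|P_u^\perp m'\|^2 . \label{eq:exact}
\end{equation}
The residuals do not depend on $\theta^*$, so neither does this quantity.

Third, if $H\succeq nI$ and $\|A\|<n$, then $(H+A)^{-1}=(I+H^{-1}A)^{-1}H^{-1}$ gives
\begin{equation}
\|(H+A)^{-1}(m+v)\|\le\frac{\|H^{-1}m\|+\|v\|/n}{1-\|A\|/n} \label{eq:perturb}
\end{equation}
for all vectors $m$ and $v$.

\subsection{Proof of part (ii)}
Since $P_u^\perp g=0$, we have $P_u^\perp m'=P_u^\perp(z+\rho)$. As $\E\|z\|^2=dn\alpha$, \eqref{eq:taylor} yields
\[
\E\|P_u^\perp m'\|^2\le d(\sqrt{n\alpha}+c_F\|\varphi\|_*)^2 .
\]
Substituting this in \eqref{eq:exact} proves the MSE bound.

For unbiasedness, pair each play of $e_j$ with a play of $-e_j$, and exchange the two noises in every pair. This preserves the law of the noises, maps $(m',g)$ to $(-m',-g)$, and leaves $H_t$ unchanged. Hence $\E H_t^{-1}m'=0$. The second-stage noises are centered and independent of the first stage, so $\E H_t^{-1}m_t=0$.

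\subsection{Proof of part (i)}
We first treat deterministic inputs.

\begin{lem} \label{lem:det}
Along a sequence of horizons, let $\|\psi_t\|_*=O(\log t)$, $J(\psi_t)\to\FI$ and $\lambda_t\to\lambda\in[1/d,1)$. Suppose that $b>0$ or $\lambda=1/d$. Then Algorithm \ref{alg:main} with inputs $(\psi_t,\lambda_t)$ satisfies $\limsup t\,\E\|H_t^{-1}m_t\|^2\le\Phi(\lambda)$.
\end{lem}
\begin{IEEEproof}
We have $n/t\to\mu=(1-\lambda)/(d-1)$ and $\ell/t\to\lambda$. If $\lambda=1/d$, then $t\,\E\|H_t^{-1}m_t\|^2\le t^2\sigma^2/n^2\to d^2\sigma^2=\Phi(1/d)$.

Now let $b>0$. Since $\E\psi_t'(\eta)\ge J(\psi_t)/2$ is eventually bounded away from zero, $\|\varphi_t\|_*=O(\log t)$. The inequality $J(\psi)\,\E\psi(\eta)^2\le(\E\psi'(\eta))^2$ gives $\limsup\E\varphi_t(\eta)^2\le a$. It suffices to argue along a subsequence on which the covariance matrix of $(\eta,\varphi_t(\eta))$ converges.

By Lyapunov's central limit theorem and \eqref{eq:taylor}, $t^{-1/2}(m',-g)$ converges in law to a centered Gaussian pair $(N,G)$. The coordinate pairs $(N_j,G_j)$ are i.i.d., with
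\[
\var N_j=\mu\sigma^2,\qquad\var(N_j-G_j)\le\mu a .
\]
Because $a<\sigma^2$, we have $\var G_j>0$, so $G\ne0$ almost surely. Gaussian regression gives $N=\beta G+N'$ for a scalar $\beta$, where $N'$ is independent of $G$ and has i.i.d.\ coordinates of variance at most $\mu a$. Therefore
\[
\E\|P_G^\perp N\|^2=\E\|P_G^\perp N'\|^2\le(d-1)\mu a=(1-\lambda)a .
\]
Since $\E\|m'\|^4=O(t^2)$, the continuous mapping theorem and uniform integrability give $t^{-1}\E\|P_u^\perp m'\|^2\to\E\|P_G^\perp N\|^2$. As $\mu\le\lambda$, \eqref{eq:exact} yields
\[
\limsup t\,\E\|H_t^{-1}m_t\|^2\le\frac{\sigma^2}{\lambda^2}+\Big(\frac1{\mu^2}-\frac1{\lambda^2}\Big)(1-\lambda)a=\Phi(\lambda).
\]
\end{IEEEproof}

Consider now the self-tuned policy. Writing $F$ also for the distribution function, the expected $1$-Wasserstein distance between $\hat F$ and $F$ is at most
\[
k^{-1/2}\Big(\sigma+\int\sqrt{F(r)(1-F(r))}\,dr\Big)=O(t^{-1/4}).
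\]
The integral is finite because $\E\eta^4<\infty$. If $\|\psi\|_*\le\log t$, then $2\psi'-\psi^2$ has Lipschitz constant $O(\log^2t)$. Hence $\sup|\hat J-J|\to0$ in probability over this class. By \eqref{eq:var}, the selected function satisfies $J(\psi)\to\FI$ and $\hat J(\psi)\to\FI$ in probability, and so $(\hat a,\hat b)\to(a,b)$. Since $\Phi$ is strictly convex, the selected $\lambda$ converges in probability to the minimizer $\lambda^*$ of $\Phi$ on $[1/d,1-\epsilon]$. If $b=0$, then $\lambda^*=1/d$.

Let $H$ and $m$ be the design matrix and the noise sum of the last $t-k$ rounds. We always have $n\ge\epsilon(t-k)/(d-1)-2$. Thus $t\,\E[\|H^{-1}m\|^2\mid\text{pilot}]\le t^2\sigma^2/n^2$ is uniformly bounded for large $t$. Every subsequence has a further subsequence along which the convergences above hold almost surely. Lemma \ref{lem:det}, applied conditionally on the pilot, and the reverse Fatou lemma then give
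\[
\limsup t\,\E\|H^{-1}m\|^2\le\Phi(\lambda^*).
\]
The left side does not depend on $\theta^*$. Finally, apply \eqref{eq:err} and \eqref{eq:perturb} with
\[
A=W_0+ke_1e_1^T,\qquad v=e_1\sum_{i\le k}\eta_i-W_0\theta^* .
\]
Here $\|A\|=O(\sqrt t)$ and $\E\|v\|^2=O(\sqrt t)$ uniformly in $\|\theta^*\|\le S$, so these terms do not affect the limit. This proves the bound, and $\epsilon\to0$ gives $C\le U$.

\section{Proof of Theorem \ref{thm:lower}} \label{app:lower}
If $\FI=\infty$, then $a=0$ and $U=b=\sigma^2$, so only the claim for the sphere needs proof. It is the lower bound of \cite{GL}: by \eqref{eq:err} and \eqref{eq:energy}, the MSE is at least $t\sigma^2/(t+\|W_0\|)^2$.

Assume from now on that $\FI<\infty$. We will bound the risk below by an information term plus a term involving the martingale $\sum_ix_i(\eta_i-as(\eta_i))$. A policy could reduce the second term by keeping this martingale small on most sample paths and creating a large eigenvalue only on the others. The following lemma rules this out for nearly isotropic designs.

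\subsection{Concentration of the norm of a martingale}
\begin{lem} \label{lem:shell}
Let $x_i$ be predictable with $\|x_i\|\le1$. Let $\zeta_i$ be adapted, identically distributed and independent of the past, with mean zero, variance $v$ and fourth moment $\beta<\infty$. Put $G=t^{-1/2}\sum_{i\le t}x_i\zeta_i$ and $V=H_t/t$. Then
\[
\Big(\E\big(\|G\|^2-v\tr V\big)^2\Big)^{1/2}\le2\big(v\,\E\,G^TVG\big)^{1/2}+\sqrt{\beta/t}.
\]
\end{lem}
\begin{IEEEproof}
Let $M_i=\sum_{j\le i}x_j\zeta_j$. Then
\[
\|M_t\|^2-v\tr H_t=2\sum_i\ip{M_{i-1}}{x_i}\zeta_i+\sum_i\|x_i\|^2(\zeta_i^2-v).
\]
The two terms on the right are martingales. The first has second moment $4v\sum_i\E\ip{M_{i-1}}{x_i}^2$, and the second has second moment at most $t\beta$. Since $H_i$ is predictable,
\[
\E M_i^TH_iM_i=\E M_{i-1}^TH_{i-1}M_{i-1}+\E\ip{M_{i-1}}{x_i}^2+v\,\E x_i^TH_ix_i .
\]
The last term is nonnegative. Summing over $i$ gives $\sum_i\E\ip{M_{i-1}}{x_i}^2\le\E M_t^TH_tM_t=t^2\,\E\,G^TVG$. The claim follows from the triangle inequality in $L^2$.
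\end{IEEEproof}

\subsection{A limiting pair}
Draw $\theta^*$ from a density $\pi=\chi^2$, where $\chi$ is smooth and supported in $\{\|\theta\|\le S\}$. Then $\FI_\pi:=\E\|\nabla\log\pi(\theta^*)\|^2<\infty$. In this appendix, expectations include the prior. Put
\[
\Delta_t=\sqrt t\,(\hat\theta_t-\theta^*),\qquad V_t=H_t/t .
\]
By the definition of $C$, there is a sequence of horizons and policies along which $\E\|\Delta_t\|^2\to R$ for some $R\le C<\infty$. It suffices to prove the claimed bounds for $R$.

Let $\zeta_i=\eta_i-as(\eta_i)$, which has mean zero and variance $b$. Let $\zeta_i^{(t)}$ be $\zeta_i\mathbf{1}\{|\zeta_i|\le t^{1/8}\}$ minus its mean. Then $\E(\zeta_i^{(t)}-\zeta_i)^2\to0$ and $\E(\zeta_i^{(t)})^4\le16\sqrt t$. Put $G_t=t^{-1/2}\sum_ix_i\zeta_i^{(t)}$.

We have $\E\,G_t^TV_tG_t\le\E\|G_t\|^2\le b$, so Lemma \ref{lem:shell} shows that $\E\|G_t\|^4$ is bounded. Pass to a subsequence along which $(V_t,G_t)$ converges in law to a pair $(V,G)$. Let $\tau=\tr V\le1$, and let $\lambda_1$ be the largest eigenvalue of $V$. Uniform integrability of $\|G_t\|^2$, Lemma \ref{lem:shell} and Fatou's lemma give
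\begin{equation}
\E\|G\|^2=b\,\E\tau,\qquad \E(\|G\|^2-b\tau)^2\le4b\,\E[\lambda_1\|G\|^2]. \label{eq:shell}
\end{equation}

\begin{lem} \label{lem:split}
The matrix $V$ is almost surely invertible, and $R\ge\E\big[a\tr V^{-1}+\|V^{-1}G\|^2\big]$.
\end{lem}
\begin{IEEEproof}
Given the seed, the joint density of the parameter and the rewards is
\[
p(\theta,y)=\pi(\theta)\prod_if(y_i-\ip{x_i}{\theta}),
\]
where $x_i$ is a function of $y_1,\dots,y_{i-1}$. As a function of $\theta$, it is compactly supported and absolutely continuous on lines. Its gradient is $p\gamma$ almost everywhere, where
\[
\gamma=\nabla\log\pi(\theta)+\sum_ix_is(y_i-\ip{x_i}{\theta}).
\]
Let $w$ be a square integrable vector function of the parameter and the data, which is $C^1$ in the parameter with bounded divergence. Integration by parts in $\theta$ gives
\begin{equation}
\E\ip{w}{\gamma}=-\E\,\mathrm{div}_\theta\,w . \label{eq:ibp}
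\end{equation}

Put $Z=a\gamma/\sqrt t$, so that $\E\|Z\|^2\le a+a^2\FI_\pi/t$. Fix $K>0$. Let $B$ be obtained from $V_t$ by replacing each eigenvalue $r$ by $\min\{1/r,K\}$. The matrix $B$ is a function of the data only, with $\|B\|\le K$ and $B^2V_t\preceq B$. Taking $w=B(\hat\theta_t-\theta)$ in \eqref{eq:ibp} gives
\begin{equation}
\E\ip{\Delta_t}{BZ}=a\,\E\tr B . \label{eq:cross}
\end{equation}

We next show that
\begin{equation}
\E\|BZ\|^2=a\,\E\tr(B^2V_t)+o(1). \label{eq:square}
\end{equation}
Fix $\delta>0$. By \eqref{eq:var}, there is $\psi\in\Psi$ with $\E(\psi(\eta)-s(\eta))^2\le\delta^2$. Subtracting a constant, we may assume that $\E\psi(\eta)=0$. Let $Z^\psi=at^{-1/2}\sum_ix_i\psi(y_i-\ip{x_i}{\theta})$. Then
\[
\E\|Z-Z^\psi\|^2\le a^2(\delta^2+\FI_\pi/t),\qquad|\E\psi'(\eta)-\FI|\le\delta\sqrt{\FI}.
\]
Taking $w=B^2Z^\psi$ in \eqref{eq:ibp} gives
\[
\E\ip{B^2Z^\psi}{Z}=a^2\,\E\tr\Big(B^2\,\frac1t\sum_ix_ix_i^T\psi'(\eta_i)\Big)=a^2\,\E\psi'(\eta)\;\E\tr(B^2V_t)+o(1).
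\]
The last step holds because $B$ is bounded and $t^{-1}\sum_ix_ix_i^T(\psi'(\eta_i)-\E\psi'(\eta))$ is an average of bounded martingale differences. Since $a^2\FI=a$, we get $|\E\|BZ\|^2-a\,\E\tr(B^2V_t)|\le c\delta+o(1)$, where $c$ depends only on $K$, $d$ and $a$. Letting $\delta\to0$ proves \eqref{eq:square}.

Expanding the square and using \eqref{eq:cross} and \eqref{eq:square}, we obtain
\begin{align}
\E\|\Delta_t\|^2&=\E\|\Delta_t-BZ\|^2+a\,\E\tr(2B-B^2V_t)+o(1)\nonumber\\
&\ge\E\|\Delta_t-BZ\|^2+a\,\E\tr B+o(1). \label{eq:pyth}
\end{align}

We now use the form of the estimator. The normal equations read $V_t\Delta_t=t^{-1/2}(m_t-W_0\hat\theta_t)$. Hence
\[
V_t\Delta_t-Z-G_t=t^{-1/2}\Big(\sum_ix_i(\zeta_i-\zeta_i^{(t)})-W_0\hat\theta_t-a\nabla\log\pi(\theta^*)\Big).
\]
This tends to zero in $L^2$, because $\E\|\hat\theta_t\|^2$ is bounded. On the event $V_t\succeq I/K$, we have $B=V_t^{-1}$ and $\Delta_t-BZ=B(V_t\Delta_t-Z)$. Off this event, $\tr B\ge K$. Thus \eqref{eq:pyth} implies
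\[
\E\|\Delta_t\|^2\ge\E\min\big\{aK,\ a\tr V_t^{-1}+\|V_t^{-1}G_t\|^2\big\}+o(1),
\]
where the minimum is $aK$ if $V_t$ is singular. The integrand is a bounded continuous function of $(V_t,G_t)$. Let $t\to\infty$ and then $K\to\infty$. Since $R<\infty$ and $a>0$, both claims follow.
\end{IEEEproof}

\subsection{Optimization over the limiting pair}
Since $\tr V\le1$, we have $\tr V^{-1}\ge d^2$ and $\|V^{-1}G\|\ge\|G\|$. Lemma \ref{lem:split} and \eqref{eq:shell} give $R\ge ad^2+b\,\E\tau$. This proves $R\ge ad^2$. It also proves $R\ge ad^2+b$ on the sphere, where $\tau=1$.

It remains to prove \eqref{eq:lower}. If $b=0$, then $U=ad^2$ and there is nothing to show. For $b>0$, put
\[
X=\|G\|^2/b,\qquad\Lambda=\lambda_1+1-\tau\in[1/d,1),\qquad\kappa=\E\Lambda,\qquad q=\big(\E[X/\Lambda^2]\big)^{1/2}.
\]
The other $d-1$ eigenvalues of $V$ sum to $1-\Lambda$, and $\lambda_1\le\Lambda$. Hence $\tr V^{-1}\ge h(\Lambda)$ and $\|V^{-1}G\|^2\ge bX/\Lambda^2$. By Lemma \ref{lem:split} and Jensen's inequality,
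\begin{equation}
R-ad^2\ge a(h(\kappa)-d^2)+bq^2. \label{eq:R}
\end{equation}

We claim that $q\ge1/\kappa-27$. Let $r=(\E(X-1)^2)^{1/2}$. As $X\ge0$ and $\tau\le1$,
\[
\E(X-\tau)^2\ge r^2-\E(1-\tau^2)\ge r^2-2\E(1-\tau).
\]
Combining this with \eqref{eq:shell} and $\E\lambda_1^2\le\kappa$ gives
\[
r^2\le2\E(1-\tau)+4\E\lambda_1+4\E[\lambda_1(X-1)]\le4\kappa+4\sqrt\kappa\,r .
\]
So $r^2\le(2+2\sqrt2)^2\kappa\le24\kappa$. Moreover $\E X=\E\tau\in[1-\kappa,1]$, and therefore $\E X^2=r^2+2\E X-1\le1+24\kappa$.

H\"older's inequality, applied to $X=(X/\Lambda^2)^{1/5}\Lambda^{2/5}(X^2)^{2/5}$, gives $(\E X)^5\le q^2\kappa^2(\E X^2)^2$. Consequently,
\[
q\ge\frac{(1-\kappa)^{5/2}}{\kappa(1+24\kappa)}\ge\frac{1-27\kappa}{\kappa},
\]
where we used $(1-27\kappa)(1+24\kappa)\le1-3\kappa\le(1-\kappa)^{5/2}$. This proves the claim.

Finally, $U\le\Phi(\kappa)$ and $h(\kappa)\ge d^2$. The triangle inequality in $\mathbb{R}^2$ and \eqref{eq:R} give
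\[
\sqrt{U-ad^2}\le\sqrt{a(h(\kappa)-d^2)+b(q+27)^2}\le\sqrt{R-ad^2}+27\sqrt b ,
\]
which proves \eqref{eq:lower}.

\section{Proof of Theorem \ref{thm:main}} \label{app:main}

\subsection{Proof of parts (i)--(iii)}
We have $\Phi(1/d)=d^2\sigma^2$ and $\Phi'(1/d)=-2bd^3$. If $F$ is not Gaussian, then $b>0$ and so $U<d^2\sigma^2$. If $F$ is Gaussian, then $d^2\sigma^2=ad^2\le C\le U\le d^2\sigma^2$. This proves (i).

For (ii), let $p=(\sqrt5-1)/2$ and $\lambda=p+(1-p)/d$. Then $h(\lambda)\le d^2/(1-p)$ and $\lambda\ge p$. Since $1/(1-p)=1/p^2<2.62$, we get $U\le2.62(ad^2+b)$. The lower bound is in Theorem \ref{thm:lower}, and it equals $\sigma^2+a(d^2-1)$. This exceeds $\sigma^2$ if $a>0$, and it equals $U=\sigma^2$ if $a=0$.

For (iii), put $A=a(d-1)^2$ and write
\[
\Phi(\lambda)=A+\Big(A\lambda+\frac b{\lambda^2}\Big)+\Big(\frac{A\lambda^2}{1-\lambda}+\frac a\lambda\Big).
\]
The first bracket has minimum $3(A^2b/4)^{1/3}$, attained at $\lambda_0=(2b/A)^{1/3}$. This point has order $d^{-2/3}$, so it lies in $[1/d,1)$ for large $d$. The second bracket is nonnegative, and it is $O(d^{2/3})$ at $\lambda_0$. Thus $U$ has the stated expansion, and $U-ad^2=O(d^{4/3})$. By Theorems \ref{thm:upper} and \ref{thm:lower},
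\[
0\le U-C\le54\sqrt{b(U-ad^2)}=O(d^{2/3}).
\]

\subsection{Proof of part (iv)}
If $\FI<\infty$, then $C\ge ad^2>0$. Let $\FI=\infty$. We modify Algorithm \ref{alg:main} so that it stops when the error along $u$ appears to cross zero. Implied constants below may depend on $d$ and $F$, but not on $\mu$.

Fix a small $\mu<1/(2d)$. By \eqref{eq:var}, there is $\varphi\in\Psi$ with $\E\varphi(\eta)=0$, $\E\varphi'(\eta)=1$ and $\E\varphi(\eta)^2\le\mu^5$. Run the first stage with $\varphi$ and $n=2\lfloor\mu t/2\rfloor$. Put $\xi=g+m'$ and $\omega=t\|\xi\|/n$. By \eqref{eq:taylor}, for large $t$,
\[
\E\|\xi\|^2\le\mu^5t,\qquad\E\omega^2\le2\mu^3t,\qquad\E(\|g\|+\omega)^2=O(\mu t).
\]
Let $u=-g/\|g\|$, or $u=e_1$ if $g=0$. Let $\tilde\theta=\bar\theta+g/n$, which equals $\theta^*+\xi/n$. Play $u$ and monitor
\[
Q_j=\|g\|+\sum_{i=dn+1}^{dn+j}\big(y_i-\ip{u}{\tilde\theta}\big).
\]
Let $\nu$ be the first $j\ge0$ with $Q_j\le0$ or $j=t-dn$. After $\nu$ plays of $u$, play the action $0$ until the horizon.

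Put $T_j=\sum_{i=dn+1}^{dn+j}\eta_i$ and $N_j=\ip{u}{m'}+T_j$. Then $N_j-Q_j=(1+j/n)\ip{u}{\xi}$, so $|N_j-Q_j|\le\omega$. Since $H_t=nI+\nu uu^T$,
\[
\|H_t^{-1}m_t\|^2\le\frac{N_\nu^2}{(n+\nu)^2}+\frac{\|\xi\|^2}{n^2}.
\]
If $Q_\nu\le0$, then $|N_\nu|\le\omega+\max_i|\eta_i|$, because $Q_{\nu-1}>0$ when $\nu\ge1$, and $Q_0=0$ when $\nu=0$. If $Q_\nu>0$, then $n+\nu\ge t/2$. We also have $\E\max_i\eta_i^2\le(t\,\E\eta^4)^{1/2}$, and optional stopping gives $\E N_\nu^2\le\sigma^2(dn+\E\nu)$. Adding the contributions of the two cases,
\[
\limsup_{t\to\infty}t\,\E\|H_t^{-1}m_t\|^2\le O(\mu)+4\sigma^2\limsup_{t\to\infty}\E\nu/t .
\]

Since $Q_j\le\|g\|+\omega+T_j$, the event $\nu>\mu^{1/4}t$ implies that
\[
\|g\|+\omega>\mu^{1/4}\sqrt t\qquad\text{or}\qquad\min_{j\le\mu^{1/4}t}T_j>-\mu^{1/4}\sqrt t .
\]
The first event has probability $O(\mu^{1/2})$ by Markov's inequality. By Donsker's theorem and the reflection principle, the second has limiting probability $O(\mu^{1/8})$. Hence $\limsup\E\nu/t=O(\mu^{1/8})$.

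None of these bounds depends on $\theta^*$. Applying \eqref{eq:perturb} with $A=W_0$ and $v=-W_0\theta^*$ gives $C=O(\mu^{1/8})$. Letting $\mu\to0$ proves that $C=0$.

\end{document}
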